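# Minimal Packet Size of Linear Containment Protocols Under Directed Graphs and Unknown Communication Blackouts

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many real numbers a time-stamped packet must carry in the containment control of identical linear second-order agents with modes on the imaginary axis. The agents share a clock and receive no acknowledgments. All followers use one rule, which must work on every directed graph in which the leaders reach all followers, under bounded blackouts of unknown length. First, we consider internally stable linear protocols that are finite-dimensional and periodic whenever the losses are periodic. The least packet size in this class is the largest algebraic multiplicity of an eigenvalue of a power of the sampled system matrix. For double integrators in $\mathbb R^N$ it is $2N$, so the packets of Abdessameud, Polushin and Tayebi are optimal in this class. Next, we show that a linear protocol with an irrational carrier frequency needs only one number per packet. Finally, we show that transmitting physical positions alone suffices exactly when no uniform subsampling of the positions destroys observability, as is the case for double integrators. Our protocols converge exponentially for unforced leaders, and their ultimate error is at most proportional to the leaders' inputs.

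## 1 Introduction

In containment control, followers that hear only from their neighbors must approach the convex hull of a set of moving leaders. A protocol for this task is most useful when it can be installed without knowledge of the network. Abdessameud, Polushin and Tayebi [1] obtained such protocols for second-order agents in $\mathbb R^N$. Their gains depend neither on the directed graph nor on the length of the blackouts, the intervals in which delays and losses keep fresh data from a receiver. Unless the final velocity of the leaders is known in advance, each packet carries a time stamp and $2N$ real numbers: a position and a velocity estimate.

In this paper, we ask whether shorter packets can give the same guarantee. There are two reasons to expect so. Two stamped positions of a freely moving double integrator already reveal its velocity. Also, a long packet can be split into short ones that are sent in turn. The difficulty is that a follower knows neither the cycles on which it lies nor the blackouts on its outgoing edges.

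Under ideal communication, the cost of not knowing the graph has been studied mainly for time-invariant protocols. Scardovi and Sepulchre [2] synchronize agents without exponentially unstable modes by exchanging full controller states. Tuna [3] shows that output coupling suffices for neutrally stable agents, whereas a fixed static gain can fail for critically unstable ones. For double integrators, predecessor following by a time-invariant controller amplifies some frequencies [4], and fixed consensus gains lose stability on long directed rings [5]. Liu, Saberi and Stoorvogel [6] give conditions for graph-independent synchronization without additional signals, which are necessary for single-input single-output agents. The designs in [7, 8] avoid these limitations by exchanging more information. Such negative results leave periodic protocols open, and periodic control is known to overcome other limitations of time-invariant control [9, 10].

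In the case of lossy communication, the closest work concerns estimation over a single link. Park and Sahai [11] identified eigenvalues whose ratios are roots of unity as the obstruction, and removed it by nonuniform sampling. Jungers, Kundu and Heemels [12] study observability under constrained loss patterns. Observability under periodic losses is governed by geometric multiplicities, and for double integrators it requires only $N$ numbers per packet.

The main contribution of this paper is the exact packet size when both the graph and the blackout bound are unknown. We treat identical linear agents with modes on the imaginary axis, a common clock, no acknowledgments and one rule for all followers. Let $A$ be the sampled system matrix, and let $\nu$ be the largest *algebraic* multiplicity of an eigenvalue of a positive power of $A$.

- Every internally stable periodic linear protocol needs $\nu$ numbers per packet (Theorem 1). Each follower may adapt its period and its finite order to the losses it sees.
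- A periodic linear protocol attains $\nu$, and an aperiodic linear protocol attains $1$ (Theorem 2).
- Physical positions suffice exactly when the state is observable from every uniform subsampling of the positions (Theorem 3). For double integrators they therefore suffice for linear protocols, but not for periodic ones.

We know of no earlier bound on packet size for periodic protocols in this setting, and of no earlier position-only protocol for double integrators with the guarantees of [1]. We borrow the lifting of periodic systems [10], the use of rings to expose instability [5], averaging in the frame of the free motion [1, 2], and signaling through the plant [9]. Our carrier plays a role similar to the nonuniform sampling in [11]. The new ingredients are a trace and rank argument for the lower bound, and a small-gain estimate that lets each receiver compensate for its decoding errors without knowing the graph. We count real numbers rather than bits, and we make no claim that our convergence rates are optimal.

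## 2 Background and Problem Formulation

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\rho(\cdot)$ for the spectral radius. The letter $K$ denotes positive constants independent of time and initial conditions. Each agent obeys

$$
\dot x_i=Sx_i+b\,\Gamma_i,\qquad
x_i=\begin{bmatrix}p_i\\ v_i\end{bmatrix},\quad
S=\begin{bmatrix}0&I_N\\ S_1&S_2\end{bmatrix},\quad
b=\begin{bmatrix}0\\ I_N\end{bmatrix}. \tag{1}
$$

For $\xi\in\mathbb R^{2N}$, we denote its two halves by $\xi^p=C_p\xi$ and $\xi^v$.

**Assumption 1.** The eigenvalues of $S$ lie on the imaginary axis.

This covers both the double integrators and the oscillators of [1]. Jordan blocks are allowed.

### 2.1 Graph theory background

The agents are the nodes of a finite directed graph without self-loops. The weight $a_{ij}$ is positive if $i$ listens to $j$, and zero otherwise. The leaders $\mathfrak L$ are the nodes that listen to nobody, and the other nodes are the followers $\mathfrak F$. For $i\in\mathfrak F$, put $w_{ij}=a_{ij}/\sum_l a_{il}$.

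**Assumption 2.** Every follower is reachable from some leader.

Under this assumption, $[w_{ij}]_{i,j\in\mathfrak F}$ has spectral radius less than one. The equations

$$
\bar x_\ell=x_\ell\quad(\ell\in\mathfrak L),\qquad
\bar x_i=\sum_j w_{ij}\bar x_j\quad(i\in\mathfrak F) \tag{2}
$$

then define each $\bar x_i=(\bar p_i,\bar v_i)$ as a fixed convex combination of the leaders' states; see [13] and [1, Appendix A].

### 2.2 Communication process

The agents share a clock and a sampling period $T$. At time $kT$, agent $j$ broadcasts the stamp $k$ and a vector $y_j(k)\in\mathbb R^c$. We call $c$ the *packet size*. A listener $i$ receives this packet after a delay $\tau_{ij}(k)\in[0,\infty]$, where an infinite delay is a loss. Define

$$
d_{ij}(k)=k+1-\big(\text{largest stamp received by } i \text{ from } j \text{ up to time } kT\big), \tag{3}
$$

taking this stamp to be $-1$ if nothing has arrived.

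**Assumption 3.** On every edge, the sequence $d_{ij}$ is bounded.

This is equivalent to Assumption 2 of [1]. The bound is unknown to the agents.

### 2.3 Problem statement

A *protocol* consists of one rule for leaders and one rule for followers. Both may use $S$, $T$, the clock and the agent's own state. A follower may also use the packets it has received, their arrival times, the weights of its incoming edges, and which of these edges come from leaders. Its incoming edges are numbered in an arbitrary order. It has no identifier, no acknowledgments and no other information about the network.

A protocol is *linear* if, for fixed delays, each agent is a linear system driven by the contents of the packets. Quantities computed from stamps and arrival times alone count as coefficients, not as states. We consider two objectives.

- **(O1)** If the leaders' inputs are zero, then $p_i(t)-\bar p_i(t)\to0$. If all states of the leaders are also zero, then all states of the followers tend to zero (internal stability).
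- **(O2)** If the leaders' inputs are zero, then $x_i-\bar x_i$ decays exponentially. For bounded inputs,
$$\limsup_{t\to\infty}|x_i(t)-\bar x_i(t)|\le K\limsup_{t\to\infty}\max_{\ell\in\mathfrak L}|\Gamma_\ell(t)|.$$

The objectives must hold for arbitrary values of the states at an arbitrary initial instant. The decay rate and $K$ may depend on the graph and the delays. A protocol *achieves* an objective if it meets it in every network satisfying Assumptions 2 and 3. In particular, (O2) gives containment whenever the leaders' inputs tend to zero, as they do in [1].

**Definition 1.** A linear protocol is *periodic* if the following holds whenever the delays on the incoming edges of an agent are periodic sequences with values in $\{T,\infty\}$. From some instant on, the agent is a finite-dimensional system

$$
\begin{aligned}
\chi(k+1)&=\mathsf A(k)\chi(k)+\sum_j\mathsf B_j(k)y_j(k),\\
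y(k)&=\mathsf C(k)\chi(k),\qquad p(kT+t)=\mathsf D(k,t)\chi(k)\quad(0\le t<T),
\end{aligned} \tag{4}
$$

with coefficients periodic in $k$. The state $\chi(k)$ includes $x(kT)$, the controller state and the packets in transit. If packet $k$ from $j$ is lost, then $\mathsf B_j(k)=0$. For an unforced leader the sum is empty.

The dimension, period and coefficients in (4) may depend arbitrarily on the incoming delay sequences. The class includes the linear protocols of [1] and periodic schemes for splitting a message over several packets.

Put $A=e^{ST}$. Call two eigenvalues of $A$ *resonant* if their ratio is a root of unity. For each equivalence class, sum the corresponding generalized eigenspaces. This gives a decomposition $\mathbb C^{2N}=E_1\oplus\dots\oplus E_g$. Define

$$
\nu=\max_a\dim E_a. \tag{5}
$$

Fix $q_0\ge1$ such that resonant eigenvalues have equal $q_0$-th powers. When $q_0$ divides $q$, the spaces $E_a$ are exactly the generalized eigenspaces of $A^q$. Thus (5) agrees with the definition in the introduction.

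## 3 Technical Lemmas

Our protocols rest on two lemmas. The first shows that a network tolerates decoding errors of a certain form. The second provides decoders whose errors have that form.

Let $r$ be the size of the largest Jordan block of $A$, and put $m=3r+1$. For sequences in $\mathbb R^{2N}$, define $(Z\xi)(k)=A\xi(k-1)$ and $\Delta=I-Z$. The sampled free motions of (1) are the solutions of $\Delta\xi=0$. For even $L\ge2$, let

$$
F_L(z)=z\left(\frac{1+z+\dots+z^{L-1}}{L}\right)^{r}. \tag{6}
$$

Consider sequences, defined for $k\ge0$, that satisfy for all large $k$

$$
\xi_i=\sum_j w_{ij}F_{L_{ij}}(Z)(\xi_j+e_{ij}),\qquad i\in\mathfrak F, \tag{7}
$$

$$
|e_{ij}(k)|\le\gamma_{ij}\max_{0\le l\le H}|\Delta^m\xi_j(k-l)|+\epsilon(k),
\qquad |\Delta\xi_\ell(k)|\le\epsilon(k)\quad(\ell\in\mathfrak L). \tag{8}
$$

Define $\bar\xi_i$ from the sequences $\xi_\ell$, $\ell\in\mathfrak L$, as in (2).

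**Lemma 1.** *Suppose Assumptions 1 and 2 hold. There is a constant $K_0$, depending only on $A$, with the following property. If (7) and (8) hold and $L_{ij}\ge6K_0\gamma_{ij}$ on every edge, then*

$$\limsup_k|\xi_i(k)-\bar\xi_i(k)|\le K\limsup_k\epsilon(k).$$

*If, in addition, $\epsilon$ decays exponentially, then so does $\xi_i-\bar\xi_i$.*

*Proof.* See Appendix A. ∎

The condition on $L_{ij}$ involves one edge only, so its receiver can enforce it.

Next, fix a carrier frequency $\omega$ such that

$$
e^{\mathrm i a\omega}\lambda/\mu\ \text{ is not a root of unity for } a=1,\dots,4N \text{ and all eigenvalues } \lambda,\mu \text{ of } A. \tag{9}
$$

This excludes only countably many values. We use three encoders $\mathscr C$:

- **(E1)** $(\mathscr C\xi)(k)=C\xi(k)$, where the real matrix $C$ is injective on every $E_a$.
- **(E2)** $(\mathscr C\xi)(k)=\sum_{a=1}^{2N}\cos(a\omega k)\,[\xi(k)]_a$, where $[\cdot]_a$ is the $a$-th coordinate.
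- **(E3)** $(\mathscr C\xi)(k)=\xi^p(k)+\cos(\omega k)(\Delta\xi)^p(k)+\cos(2\omega k)(\Delta\xi)^v(k)$.

In (E1), $C$ can have $\nu$ rows. Indeed, injectivity on $E_a$ follows from the nonvanishing of a minor, which is a nonzero polynomial in the entries of $C$. The product of these polynomials cannot vanish at all real matrices. We use (E3) only under the condition

$$
(C_p,A^q)\ \text{ is observable for every integer } q\ge1. \tag{10}
$$

Let $\mathcal K$ be the finite-dimensional space of sequences $\xi:\mathbb Z\to\mathbb R^{2N}$ with $\Delta^m\xi=0$. Call $J\subseteq\{k-H,\dots,k\}$ *$D$-dense* if it meets every set of $D$ consecutive integers in this window. Given data $y(l)$, $l\in J$, the *least-squares estimate* at time $k$ is $\hat\xi=\xi^\circ(k)$, where $\xi^\circ\in\mathcal K$ minimizes $\sum_{l\in J}|(\mathscr C\xi^\circ)(l)-y(l)|^2$.

**Lemma 2.** *Suppose Assumption 1 holds, and fix one of the three encoders under its stated conditions. For every $D\ge1$ there are $H(D)$, $\beta(D)$ and $\gamma(D)$ with the following property. For every $k$ and every $D$-dense $J\subseteq\{k-H(D),\dots,k\}$, the least-squares estimate is unique and linear in the data, and every sequence $\xi$ satisfies*

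$$
|\hat\xi-\xi(k)|\le\gamma(D)\max_{0\le l\le H(D)}|\Delta^m\xi(k-l)|
+\beta(D)\max_{l\in J}|y(l)-(\mathscr C\xi)(l)|. \tag{11}
$$

*Proof.* See Appendix B. ∎

## 4 A Lower Bound for Periodic Protocols

Call an edge *$P$-sparse* if packet $k$ has delay $T$ when $P$ divides $k$, and is lost otherwise. A $1$-sparse edge is *lossless*. All these edges satisfy Assumption 3.

**Theorem 1.** *Suppose Assumption 1 holds. Every periodic linear protocol that achieves (O1) has packet size $c\ge\nu$. This remains true if (O1) is required only for networks with one leader, unit weights, in-degrees at most two, and edges that are lossless or $P$-sparse, with $P$ arbitrary.*

The proof studies the maps that chains of followers apply to packet sequences. Stability on rings bounds the spectra of these maps. Tracking then forces the eigenvalue $1$ to occur $\nu$ times. Finally, a suitable sparse edge placed after long lossless chains leaves room for only $c$ such eigenvalues.

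*Proof.* **Step 0: building blocks.** The *source* consists of the unforced leader and one follower that listens only to it, over a lossless edge. The packets of the source are those of this follower. Every other follower listens only to followers, and is one of the following:

- a *relay* $R_1$ or $R_P$, with one incoming edge that is lossless or $P$-sparse, respectively;
- a *junction*, with two lossless incoming edges.

Followers of the same kind have the same coefficients in (4). We extend these periodically to all $k\in\mathbb Z$ and allow complex solutions.

Place one such follower downstream of the source, and give all other agents zero state. By (O1), its state tends to zero from every initial value. Being periodic, it is exponentially stable. Thus an input $u:\mathbb Z\to\mathbb C^c$ of at most polynomial growth as $k\to-\infty$ produces a unique solution with the same growth property. The output has the form

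$$(Xu)(k)=\sum_{l\ge1}X(k,l)\,u(k-l),$$

where the kernel is periodic in $k$ and decays exponentially in $l$. We write $R_1u$ and $R_Pu$ for the outputs of the relays, and $M_1u_1+M_2u_2$ for that of the junction. Two parallel lossless relays feeding a junction realize

$$B=(M_1+M_2)R_1.$$

A *word* is a finite product of factors $B$ and $R_P$, possibly empty. Every word is realized by a chain of these blocks.

Steps 1–3 hold for any $P$, and for any common multiple $Q$ of $q_0$, $P$ and the periods of the blocks and the source. For $0<|z|\le1$, all these operators preserve the $cQ$-dimensional space

$$\mathcal B_Q(z)=\{u:\ u(k-Q)=z\,u(k)\text{ for all }k\}.$$

Let $\hat X(z)$ be the matrix of $X$ on this space in the coordinates $u(0),\dots,u(Q-1)$. The map $X\mapsto\hat X(z)$ respects sums and products. For a kernel as above, $\hat X$ is analytic on a disc of radius greater than one. Moreover, $\hat X(0)$ is strictly block lower triangular, so $\hat X(0)^Q=0$.

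**Step 1: rings.** Let $W$ be a word, $a\in\{1,2\}$, and $Y=M_aR_1W$. We claim that $\rho(\hat Y(z))\le1$ for $|z|\le1$.

Form a ring of $n$ copies of the following chain: $W$, then a lossless relay, then input $a$ of a junction. Connect the other input of every junction to the source, and give the source zero state. This network satisfies Assumption 2.

Suppose $Yu=\mu u$, where $\mu^n=1$ and $0\ne u\in\mathcal B_Q(z)$. Then the network has a solution in which junction $j$ broadcasts $\mu^ju$. Since $|u(k+Q)|\ge|u(k)|$, this contradicts (O1). Hence no root of unity is an eigenvalue of $\hat Y(z)$ for $|z|\le1$.

Now $\rho(\hat Y(0))=0$. If the claim failed, continuity would give a point $|z_1|<1$ at which $\hat Y(z_1)$ has an eigenvalue $\mu_1$ of modulus one. The function $\det(\mu_1I-\hat Y(z))$ vanishes at $z_1$ but not at $0$. By Hurwitz's theorem, $\det(\mu I-\hat Y(z))$ has a zero near $z_1$ for every $\mu$ close enough to $\mu_1$. Taking $\mu$ to be a root of unity gives a contradiction.

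**Step 2: traces.** Since $B=M_1R_1+M_2R_1$, Step 1 gives $|\operatorname{tr}\hat B(z)\hat W(z)|\le2cQ$ for every word $W$ and $|z|\le1$.

Let $\mathcal S$ be the set of convex combinations of the operators $BW$. Its elements need not be realized by networks. However, they satisfy the same trace bound, and $\mathcal S$ is closed under products.

Let $X\in\mathcal S$. Because $\hat X(0)^Q=0$, the function $\operatorname{tr}\hat X(z)^{nQ}$ vanishes to order at least $n$ at $0$. The Schwarz lemma gives $|\operatorname{tr}\hat X(z)^{nQ}|\le2cQ|z|^n$. Every square matrix $Y$ satisfies $\rho(Y)=\limsup_n|\operatorname{tr}Y^n|^{1/n}$, so

$$
\rho(\hat X(z))\le|z|^{1/Q}\qquad(X\in\mathcal S,\ |z|\le1). \tag{12}
$$

**Step 3: tracking.** Let $\lambda$ be an eigenvalue of $A$ in a resonance class of dimension $\nu$, and put $z_*=\lambda^{-Q}$. We claim that, for every $X\in\mathcal S$, the eigenvalue $1$ of $\hat X(z_*)$ has algebraic multiplicity at least $\nu$.

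Let $U$ be the generalized eigenspace, for $\lambda^Q$, of the $Q$-step transition matrix of the source, and let $h=\dim U$. The projection onto the leader's plant state is surjective and intertwines this matrix with $A^Q$. It therefore maps $U$ onto a space of dimension $\nu$.

Each $\chi\in U$ generates a solution of the source on all of $\mathbb Z$. This solution is annihilated by $(\sigma-z_*)^h$, where $(\sigma u)(k)=u(k-Q)$. In particular, its packet sequence $y_\chi$ belongs to the finite-dimensional space

$$\mathcal P=\{u:\mathbb Z\to\mathbb C^c:\ (\sigma-z_*)^hu=0\}.$$

Our operators commute with $\sigma$, so they preserve $\mathcal P$.

Since $(C_p,S)$ is observable, there are $t_1,\dots,t_s\in[0,T)$ such that the positions at times $kT+t_1,\dots,kT+t_s$ determine the state of an unforced leader. Let $\pi_\chi(k)$ list these positions for the leader. The map $\chi\mapsto\pi_\chi$ has rank $\nu$ on $U$. Let $G$ be the operator that sends the input of a lossless relay to the corresponding list of its own positions.

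Apply (O1) to the chain formed by the source, a word $W$ and a lossless relay. It gives $(GWy_\chi-\pi_\chi)(k)\to0$. This difference is annihilated by $(\sigma-z_*)^h$, and $|z_*|=1$, so it vanishes identically. Taking convex combinations, we get

$$
GX^ny_\chi=\pi_\chi\qquad(n\ge0,\ \chi\in U). \tag{13}
$$

Let $V\subseteq\mathcal P$ be the span of the sequences $X^ny_\chi$. It is invariant under $X$. By (13), $G$ has rank $\nu$ on $V$ and vanishes on $(I-X)V$. Hence the kernel of $I-X$ on $V$, and therefore on $\mathcal P$, has dimension at least $\nu$.

Grouping samples into blocks of length $Q$ identifies $\mathcal P$ with $\big(\mathbb C[z]/(z-z_*)^h\big)^{cQ}$. Here $\sigma$ acts as multiplication by $z$, and $X$ as multiplication by $\hat X(z)$. The function $\det(I-\hat X(z))$ equals $1$ at $0$, so it is not identically zero. By the Smith form over the ring of analytic germs at $z_*$, the matrix $I-\hat X(z)$ equals $\operatorname{diag}\big((z-z_*)^{n_a}\big)$ up to invertible factors. Its kernel on $\mathcal P$ has dimension $\sum_a\min(n_a,h)$. Thus $\sum_an_a\ge\nu$, and

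$$|\det(I-\hat X(tz_*))|\le K(1-t)^\nu\qquad\text{as }t\uparrow1.$$

Let $\kappa$ be the algebraic multiplicity of $1$ in $\hat X(z_*)$. By (12), each eigenvalue $\mu$ of $\hat X(tz_*)$ satisfies $|1-\mu|\ge1-t^{1/Q}\ge(1-t)/Q$. All but $\kappa$ of these eigenvalues stay away from $1$. The same determinant therefore has modulus at least $(1-t)^\kappa/K$, which proves $\kappa\ge\nu$.

**Step 4: the choice of the sparse edge.** Let $Q_0$ be a common multiple of $q_0$ and the periods of the source, the lossless relay and the junction. It does not depend on $P$.

The determinant of $I-B$ on $\mathcal B_{Q_0}(\zeta)$ is analytic in $\zeta$ near the closed unit disc and equals $1$ at $0$. Its set $\mathcal Z$ of zeros on the unit circle is therefore finite. Choose a multiple $P$ of $Q_0$ such that

$$(\zeta\lambda^{Q_0})^{P/Q_0}=1\quad\text{for every }\zeta\in\mathcal Z\text{ for which }\zeta\lambda^{Q_0}\text{ is a root of unity}.$$

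This fixes $R_P$, and we then choose $Q$ as in Step 0, divisible by $P$.

The space $\mathcal B_Q(z_*)$ is the direct sum of the $B$-invariant spaces $\mathcal B_{Q_0}(\zeta)$ with $(\zeta\lambda^{Q_0})^{Q/Q_0}=1$. Let $E\subseteq\mathcal B_Q(z_*)$ be the generalized eigenspace of $B$ for the eigenvalue $1$. Only summands with $\zeta\in\mathcal Z$ contribute to $E$. By the choice of $P$, every $u\in E$ therefore satisfies

$$u(jP)=\lambda^{jP}u(0)\qquad(j\in\mathbb Z).$$

These are the only samples that $R_P$ receives. Thus $R_Pu$ is determined by $u(0)\in\mathbb C^c$, and $R_P$ has rank at most $c$ on $E$, whatever its own period.

Consider

$$X_n=BR_P\left(\frac{B+B^2}{2}\right)^n\in\mathcal S.$$

By (12), each eigenvalue $\mu$ of $\hat B(z_*)$ has $|\mu|\le1$. If $\mu\ne1$, then $|\mu(1+\mu)/2|<1$. Splitting along $E$ and its spectral complement, we can write $\hat X_n(z_*)$ as a matrix of rank at most $c$ plus a matrix of norm $O(\theta^n)$, for some $\theta<1$. Its singular values $s_1\ge s_2\ge\cdots$ consequently satisfy $s_1=O(n^{cQ})$ and $s_{c+1}=O(\theta^n)$.

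Suppose $c<\nu$. By Step 3, $\hat X_n(z_*)$ has at least $c+1$ eigenvalues equal to $1$. Weyl's inequality [14, Theorem 3.3.2] bounds the modulus of a product of $j$ eigenvalues by $s_1\cdots s_j$. Hence

$$1\le s_1^{\,c}\,s_{c+1}=O\big(n^{c^2Q}\theta^n\big),$$

which is false for large $n$. ∎

When $A$ is semisimple, $\nu$ is also a geometric multiplicity, and the bound reflects aliasing on a single link. The main content of Theorem 1 lies in the Jordan blocks. For double integrators, the positions that survive on any sparse edge determine a free motion, and yet $2N$ numbers are needed.

**Remark 1.** The theorem fails if a bound $D$ on all $d_{ij}$ is known. Use frames of $Q=2ND$ instants. In frame $s$, agent $j$ sends each coordinate of a vector $\xi_j^s$ at $D$ consecutive instants, with $\xi_\ell^s=x_\ell(sQT)$ for leaders. Every listener then holds $\xi_j^s$ at the last instant of the frame. A follower sets $\xi_i^{s+1}=A^Q\sum_jw_{ij}\xi_j^s$ and steers to this state during the last sampling interval. The error matrix $[w_{ij}]_{i,j\in\mathfrak F}\otimes A^Q$ has spectral radius less than one, so this periodic protocol works with $c=1$.

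**Remark 2.** Smooth nonlinear protocols with local exponential convergence obey the same bound. Replace (4) by $C^1$ maps that are periodic in $k$, ignore lost packets and vanish at the origin. Suppose that, in each network, both limits in (O1) hold with a bound $K\theta^{k-k_0}|\chi(k_0)|$, $\theta<1$, for small network states $\chi(k_0)$. Scaling the initial state to zero at fixed $k$ shows that the linearization satisfies the same bounds. The proof then applies to the linearization.

## 5 Containment Control with Packets of Minimal Size

Fix the encoder (E1) or (E2). A leader sets $\xi_\ell(k)=x_\ell(kT)$, and a follower maintains a reference state $\xi_i(k)$. Every agent broadcasts $y_j(k)=(\mathscr C\xi_j)(k)$.

On each incoming edge, follower $i$ records $D_{ij}(k)=\max_{l\le k}d_{ij}(l)$. With $D=D_{ij}(k)$ and $k\ge H(D)$, the stamps it has received in $\{k-H(D),\dots,k\}$ form a $D$-dense set, by (3). From these packets it computes the least-squares estimate $\hat\xi_{ij}(k)$. It lets $L_{ij}$ be the least positive even integer with $L_{ij}\ge6K_0\gamma(D)$, and sets

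$$
\xi_i(k+1)=\sum_jw_{ij}\big(F_{L_{ij}}(Z)\hat\xi_{ij}\big)(k+1). \tag{14}
$$

Since $F_L(0)=0$, this vector is available at time $kT$. The follower stores only the data needed for the current value of $D$. Quantities that are unavailable at start-up, or just after $D$ increases, are replaced by zero.

Let $\hat x_i$ be the state of a Luenberger observer driven by $p_i$ and $\Gamma_i$. Its error decays exponentially for every input, so the follower need not measure its velocity. With the target $x_i^\star(k)=\xi_i(k)$, apply

$$
\Gamma_i(kT+t)=b^\top e^{S^\top(T-t)}\Sigma^{-1}\big(x_i^\star(k+1)-A\hat x_i(kT)\big),\qquad0\le t<T. \tag{15}
$$

Here $\Sigma=\int_0^Te^{St}bb^\top e^{S^\top t}dt$ is invertible because $(S,b)$ is controllable.

**Theorem 2.** *Suppose Assumption 1 holds. The linear protocol (14)–(15) achieves (O1) and (O2) in both of the following cases:*

*i) with encoder (E1) and packet size $\nu$, in which case it is periodic;*

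*ii) with encoder (E2), a frequency satisfying (9), and packet size $1$.*

*Proof.* Call a signal *small* if it has the two properties that (O2) requires of $x_i-\bar x_i$. Sums, bounded multiples and maxima over windows of fixed length preserve smallness. The observer errors are small, and so is

$$\Delta\xi_\ell(k)=\int_0^Te^{S(T-t)}b\,\Gamma_\ell((k-1)T+t)\,dt,\qquad\ell\in\mathfrak L.$$

Each $D_{ij}(k)$ is a bounded nondecreasing integer sequence, so it is eventually a constant $D_{ij}$. For large $k$, equation (14) is then (7) with $e_{ij}=\hat\xi_{ij}-\xi_j$. Lemma 2 gives (8) with $\gamma_{ij}=\gamma(D_{ij})$, $H=\max H(D_{ij})$ and a small $\epsilon$. This holds for any initial contents of the memories. By Lemma 1, $\xi_i-\bar\xi_i$ is small.

Integrating (1) under (15) gives

$$
x_i((k+1)T)=x_i^\star(k+1)+A(x_i-\hat x_i)(kT). \tag{16}
$$

Since $\bar\xi_i(k)=\bar x_i(kT)$, the sampled error $\delta_i(k)=(x_i-\bar x_i)(kT)$ is small. The vector in parentheses in (15) equals $(\Delta\delta_i+\Delta\bar\xi_i)(k+1)$, so $\Gamma_i$ is small. Integrating (1) over one sampling interval shows that $x_i-\bar x_i$ is small in continuous time. This is (O2).

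If the leaders have zero state and input, then $\bar\xi_i=0$. Hence $\xi_i$, $x_i$, $\hat x_i$ and all stored packets and estimates tend to zero, which gives (O1).

Finally, under (E1) the coefficients eventually depend only on the weights, the numbers $D_{ij}$ and the ages of the stored packets. They are periodic when the delays are periodic. ∎

**Corollary 1.** *Under Assumption 1, the least packet size of a periodic linear protocol achieving (O1) is exactly $\nu$. Requiring (O2) as well does not change it.*

**Remark 3.** The protocol with $c=1$ does not hide several numbers in the digits of one. In any given network its coefficients are bounded. By the last term of (11), bounded errors in the packets add at most a proportional term to the ultimate containment error.

## 6 Containment Control with Transmitted Positions Only

In this section, every agent broadcasts its physical position, $y_j(k)=p_j(kT)$. Any further information must then be written into the motion of the followers, and its effect on that motion must vanish in the limit. Encoder (E3) is designed for this purpose: it modulates the residual $\Delta\xi_i$, which is zero along free motions.

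We keep (14) and (15), decode with (E3), and replace the target by

$$
x_i^\star(k)=\begin{bmatrix}(\mathscr C\xi_i)(k)\\ \xi_i^v(k)\end{bmatrix}. \tag{17}
$$

The motion of the leaders is not modified.

**Theorem 3.** *Suppose Assumption 1 holds and each packet contains only a stamp and the sender's position. If (10) holds, then the linear protocol (14), (15), (17), with $\omega$ satisfying (9), achieves (O1) and (O2). If (10) fails, then no protocol, linear or not, achieves (O1).*

*Proof.* Suppose (10) holds. For a follower, (16) and (17) show that $y_j-\mathscr C\xi_j$ decays exponentially. For a leader, $|y_\ell-\mathscr C\xi_\ell|\le2|\Delta\xi_\ell|$. The last term of (11) is therefore small and can be included in $\epsilon$. Lemma 1 shows that $\xi_i-\bar\xi_i$ is small.

It follows that $\Delta\xi_i=\Delta(\xi_i-\bar\xi_i)+\Delta\bar\xi_i$ is small. Since $|x_i^\star-\xi_i|\le2|\Delta\xi_i|$, the sampled error is small by (16). The rest of the proof of (O1) and (O2) in Theorem 2 is unchanged.

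Suppose now that $(C_p,A^q)$ is not observable, and take a real unobservable vector $x^0\ne0$. Connect one follower to one leader by a $q$-sparse edge. The free motions starting at $0$ and at $x^0$ produce the same received packets. Their positions differ by $C_pe^{St}x^0$. This is a nonzero exponential polynomial with imaginary exponents, so it does not tend to zero. The follower cannot track both motions. ∎

Double integrators satisfy (10) and have $\nu=2N$. Combining Theorems 1 and 3 gives the following.

**Corollary 2.** *For double integrators that transmit only stamped positions, some linear protocol achieves (O1) and (O2), but no periodic linear protocol achieves (O1).*

## 7 Examples

*Example 1.* The first simulation in [1] uses double integrators in the plane, with four numbers per packet. By Theorem 1, no periodic linear protocol with three numbers achieves (O1) over all graphs and blackout bounds. With $\omega=2\pi\sqrt2$, the two position coordinates suffice by Theorem 3, and one coded number suffices by Theorem 2.

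*Example 2.* Let $S_1=-\Omega^2I_N$ and $S_2=0$, with $\Omega>0$. The eigenvalues of $A$ are $e^{\pm\mathrm i\Omega T}$. If $\Omega T/\pi$ is rational, some power of $A$ is the identity. Then $\nu=2N$, and positions alone do not suffice for any protocol. If $\Omega T/\pi$ is irrational, the two resonance spaces are $\{(p,\pm\mathrm i\Omega p):p\in\mathbb C^N\}$. Then $\nu=N$ and we may take $C=C_p$ in (E1), which halves the packet size of [1] without a carrier.

*Example 3.* Let $S_1=-\operatorname{diag}(\Omega_1^2,\dots,\Omega_N^2)$ and $S_2=0$, with distinct positive frequencies. For all but countably many $T$, the eigenvalues of $A$ are simple and no two are resonant. Then $\nu=1$, and a periodic protocol needs one number per packet in place of $2N$.

## 8 Conclusion

For identical agents with modes on the imaginary axis and one rule for all followers, we found the exact packet size of internally stable periodic linear protocols that are independent of the graph and the blackout bound. The packets of [1] are optimal in this class for double integrators, and can be much longer than necessary for oscillators. An irrational carrier reduces the size to one, and lets double integrators transmit only their positions. The constants in our constructions grow rapidly with the blackout bound. How fast they must grow when $c<\nu$ remains open.

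## Appendix A: Proof of Lemma 1

For a polynomial $\phi(z)=\sum_l\phi_lz^l$ and $0<\theta\le1$, write

$$\|\phi\|_1=\sum_l|\phi_l|,\qquad[\phi]_\theta=\sum_l|\phi_l|\,|A^l|\,\theta^{-l}.$$

We first show that, for positive even $L_1,\dots,L_n$ with maximum $\Lambda$,

$$
\big[(1-z)^mF_{L_1}\cdots F_{L_n}\big]_1\le\frac{K_0}{n^{3/2}\Lambda}, \tag{18}
$$

where $K_0$ depends only on $A$.

The polynomial $(1-z)^rF_\Lambda=z(1-z^\Lambda)^r/\Lambda^r$ has $\|\cdot\|_1$-norm $(2/\Lambda)^r$. Each of the other $n-1$ filters is $(1+z)/2$ times a polynomial with nonnegative coefficients summing to one, because its length is even. Unimodality of the binomial coefficients gives the classical estimate

$$\Big\|(1-z)\Big(\frac{1+z}2\Big)^s\Big\|_1=2^{1-s}\binom{s}{\lfloor s/2\rfloor}\le\frac2{\sqrt{s+1}}.$$

Apply it to each of the remaining $2r+1$ factors $1-z$, with $s=\lfloor(n-1)/(2r+1)\rfloor$. Since $s+1\ge n/(2r+1)$, the polynomial in (18) has $\|\cdot\|_1$-norm at most

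$$\Big(\frac2\Lambda\Big)^r\Big(\frac{4(2r+1)}n\Big)^{r+1/2}.$$

Its degree is at most $m+nr\Lambda$, and Assumption 1 gives $|A^l|\le K_A(1+l)^{r-1}$. Passing to $[\cdot]_1$ therefore costs a factor of at most $K_A((4r+2)n\Lambda)^{r-1}$. This proves (18).

Now put $\tilde\xi_j=\xi_j-\bar\xi_j$, which is zero for leaders. By (2) and (7),

$$
\tilde\xi_i=\sum_jw_{ij}F_{L_{ij}}(Z)(\tilde\xi_j+e_{ij})+g_i \tag{19}
$$

for large $k$, where $g_i=\sum_jw_{ij}(F_{L_{ij}}(Z)-I)\bar\xi_j$. Since $F_L(1)=1$, each $F_L(Z)-I$ is a polynomial in $Z$ times $\Delta$. Also $|\Delta\bar\xi_j|\le\epsilon$. Hence, for large $k$,

$$
|g_i(k)|\le\epsilon'(k),\qquad
|e_{ij}(k)|\le\gamma_{ij}\max_{0\le l\le H}|\Delta^m\tilde\xi_j(k-l)|+\epsilon'(k), \tag{20}
$$

where $\epsilon'(k)$ is a constant times the maximum of $\epsilon$ over a window of fixed length ending at $k$. Extend $\tilde\xi$, $e$, $g$ and $\epsilon'$ by zero to $k<0$. After changing $g$ and $\epsilon'$ at finitely many instants, we may assume that (19) and (20) hold for all $k$.

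Consider the walks $\pi=(i_0,\dots,i_n)$ with $n\ge1$ and $i_0=i$, in which each node listens to the next. Let $w_\pi$ and $F_\pi$ be the products of the weights and of the filters along $\pi$. Let $e_\pi$ and $\gamma_\pi$ refer to its last edge. Put $g_\pi=g_{i_n}$, with $g_\ell=0$ for leaders. Iterating (19) gives

$$
\tilde\xi_i=g_i+\sum_\pi w_\pi F_\pi(Z)(e_\pi+g_\pi). \tag{21}
$$

At each instant only finitely many terms are nonzero, since every filter contains a delay.

The walks with $n$ edges have total weight at most one, and this weight decays exponentially in $n$ by Assumption 2. Moreover, $\|F_\pi\|_1=1$ and $\deg F_\pi=O(n)$. Thus the sums $\sum_\pi w_\pi[F_\pi]_\theta$ and

$$\alpha_i(\theta)=\theta^{-H}\sum_\pi w_\pi\gamma_\pi\big[(1-z)^mF_\pi\big]_\theta$$

converge uniformly for $\theta$ near $1$. By (18) and $L_{ij}\ge6K_0\gamma_{ij}$,

$$\alpha_i(1)\le\frac16\sum_{n\ge1}n^{-3/2}<\frac12.$$

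Fix $\theta<1$ so close to $1$ that these sums converge and $\alpha_i(\theta)\le1/2$ for all $i$.

Put $\|f\|_{(k)}=\max_{l\le k}\theta^{k-l}|f(l)|$, so that $\|\phi(Z)f\|_{(k)}\le[\phi]_\theta\|f\|_{(k)}$. The number $u_k=\max_i\|\Delta^m\tilde\xi_i\|_{(k)}$ is finite. Applying $\Delta^m$ to (21) and using (20), we obtain

$$u_k\le\tfrac12u_k+K\|\epsilon'\|_{(k)}.$$

Hence $u_k\le2K\|\epsilon'\|_{(k)}$. Substituting into (20) and then into (21) yields

$$|\tilde\xi_i(k)|\le K\max_{0\le l\le k}\theta^{k-l}\epsilon'(l).$$

Both conclusions follow. ∎

## Appendix B: Proof of Lemma 2

The elements of $\mathcal K$ are the sequences $A^l\eta(l)$, where $\eta$ is a vector polynomial of degree less than $m$. In particular, an element of $\mathcal K$ with infinitely many zeros is zero. The space $\mathcal K$ is invariant under shifts and under $\Delta$.

Shift the window to $\{-H,\dots,0\}$. The carriers become $\cos(a(\omega l+\varphi))$ for some phase $\varphi$. We first show that, for a suitable $H=H(D)$, the map $\xi\mapsto(\mathscr C\xi)|_J$ is injective on $\mathcal K$ for every $D$-dense $J$ and every $\varphi$.

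Van der Waerden's theorem [15] states that, for any $D$ and $s$, every coloring of a sufficiently long integer interval with $D$ colors contains a monochromatic arithmetic progression of length $s$. Color each $l\in\{-H,\dots,-D+1\}$ by the least $d\in\{0,\dots,D-1\}$ with $l+d\in J$. Translating a monochromatic progression by its color gives a progression in $J$. Keep every $q_0$-th term. For $H$ large enough, $J$ thus contains

$$l_0,\ l_0+q,\ \dots,\ l_0+(s_0-1)q,\qquad q_0\mid q,\quad s_0=2N(4N+1)(m+r).$$

Along this progression, each $\xi\in\mathcal K$ has the form

$$\xi(l_0+qs)=\sum_{a=1}^g\mu_a^sf_a(s),$$

where the $\mu_a$ are the distinct eigenvalues of $A^q$, and $f_a$ is an $E_a$-valued polynomial of degree less than $m+r$. The same holds for $\Delta\xi$. By (9), the numbers $e^{\mathrm ij\omega q}\mu_a$, for $|j|\le2N$ and $1\le a\le g$, are distinct.

An exponential polynomial with $n$ distinct nonzero bases and coefficients of degree less than $d$ can vanish at $nd$ consecutive integers only if all its coefficients are zero. Suppose that $\mathscr C\xi$ vanishes on $J$, and apply this fact to $s\mapsto(\mathscr C\xi)(l_0+qs)$.

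- For (E1), we get $Cf_a=0$, and hence $f_a=0$, for every $a$. Thus $\xi$ has infinitely many zeros, and $\xi=0$.
- For (E2), the coefficient of the base $e^{\mathrm ij\omega q}\mu_a$, $1\le j\le2N$, is a nonzero multiple of the $j$-th coordinate of $f_a$. Again all $f_a$ vanish, and $\xi=0$.
- For (E3), the three carrier frequencies separate, so $\xi^p$ and $\Delta\xi$ vanish on the infinite progression. Hence $\Delta\xi=0$, and $C_pA^{qs}\xi(l_0)=0$ for all $s\ge0$. Condition (10) gives $\xi=0$.

This proves injectivity. The least-squares estimate is therefore a well-defined linear function $\mathcal D(y)$ of the data, and it is exact on $\mathcal K$. It depends continuously on $\varphi$, which ranges over a circle, and there are finitely many sets $J$. Consequently $|\mathcal D(y)|\le\beta(D)\max_J|y|$ for some $\beta(D)$.

Return to the original window and let $\xi$ be arbitrary. Let $\xi'\in\mathcal K$ agree with $\xi$ at the $m$ instants preceding the window. Solving $\Delta^m(\xi-\xi')=\Delta^m\xi$ forward gives

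$$
\max_{k-H-1\le l\le k}|\xi(l)-\xi'(l)|\le K(H+1)^{m+r-1}\max_{0\le l\le H}|\Delta^m\xi(k-l)|. \tag{22}
$$

Since $\mathcal D(\mathscr C\xi')=\xi'(k)$, we have

$$\hat\xi-\xi(k)=\mathcal D(y-\mathscr C\xi)+\mathcal D\big(\mathscr C(\xi-\xi')\big)-(\xi-\xi')(k).$$

Together with (22), this proves (11). ∎
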